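# Identification from the Full Distribution in Nonparametric Causal Effect Estimation with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that select adjustment covariates without a known causal graph are complete only in a relative sense: they recover everything that follows from conditional independences. We determine what follows from the *entire* observed distribution under the same Markov and faithfulness assumptions, for discrete variables with arbitrary latent confounders and mechanisms. Call a connected component of the bidirected edges of the partial ancestral graph a district. We prove that two edge-maximal Markov equivalent causal diagrams generate the same distributions if and only if they have the same arrowheads inside districts. When these arrowheads differ, a generic distribution of either diagram violates an explicit inequality satisfied by the other. This gives an identification procedure that is always sound and is complete for generic distributions. The gain is real: with six binary variables, one correlation inequality identifies an effect whose direction the independences leave undetermined. When the covariates are known to precede treatment, we prove the opposite. Either the known independence rules identify the effect, or the data say nothing about it beyond Manski's bounds.

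## 1 Introduction

Covariate adjustment is a standard way to estimate the effect of a treatment $X$ on an outcome $Y$ from observational data. One looks for a set $\mathbf Z$ such that

$$P(y\mid do(x))=\sum_{\mathbf z}P(y\mid x,\mathbf z)P(\mathbf z).\tag{1}$$

If the causal graph is known, such sets can be read from it [Pearl, 2009; Shpitser et al., 2010]. Usually the graph is unknown and some common causes are unmeasured.

The global approach to this problem learns a partial ancestral graph (PAG) with the FCI algorithm, whose orientation rules are complete [Zhang, 2008a]. It then applies the generalized adjustment criterion [Perković et al., 2018] or the IDP algorithm [Jaber et al., 2019].

Other methods avoid learning the whole graph. Entner et al. [2013] gave two complete rules for pretreatment covariates. Li et al. [2025] showed that the search can be confined to Markov blankets. Liu et al. [2026] removed the pretreatment assumption from the local approach.

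All these completeness theorems concern conditional independences. When a method finds no answer, they say that no other use of independence tests would find one. They do not say that the data contain no answer. Li et al. [2025] note that independences leave some effects unidentified, and suggest adding background knowledge or further environments. We ask what can be obtained without adding anything.

$$\begin{array}{ll}
\text{Edges common to both:}& S\to D,\ \ S\to X,\ \ S\to Y,\ \ T\to W,\ \ W\leftrightarrow D,\ \ W\leftrightarrow X,\ \ W\leftrightarrow Y\\
\text{Further edges of }G_0:& D\to X\to Y\\
\text{Further edges of }G_1:& D\leftarrow X\leftarrow Y
\end{array}$$

**Figure 1.** Two Markov equivalent maximal ancestral graphs. In $G_0$, $\{S\}$ is an adjustment set for the effect of $X$ on $Y$. In $G_1$, $X$ has no effect on $Y$.

No independence test separates the graphs in Figure 1. Yet an open set of distributions of $G_0$ rules out every faithful diagram in which adjusting for $S$ can fail. We characterize this phenomenon for any number of variables. Our contributions are as follows.

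1. We classify the edge-maximal diagrams of every Markov equivalence class by the distributions they generate (Theorem 1). The complete invariant is the set of arrowheads inside districts.
2. We determine which causal claims a generic distribution certifies, and for which PAGs independences already give everything (Theorem 2). This yields a sound and generically complete algorithm (Theorem 5).
3. We give a new six-variable rule that certifies an adjustment set missed by every method based on independences (Theorem 3).
4. Under the pretreatment assumption, we prove that the rules of Entner et al. are complete for every distribution, and we find the exact identified set when they fail (Theorem 4).

## 2 Preliminaries

### 2.1 Definitions and Notations

**Graphs.** A *diagram* on a set $\mathbf V$ of $n$ nodes has bidirected edges and directed edges, with no directed cycle. A pair of nodes may carry one edge of each kind. Nodes joined by a bidirected edge are *siblings*. The set $\mathrm{An}(A)$ of ancestors includes $A$, and $A$ is *ancestral* if $\mathrm{An}(A)=A$. We write $x\perp y\mid Z$ for m-separation. Two diagrams are *equivalent* if they have the same separations.

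Every diagram is equivalent to a maximal ancestral graph (MAG) with the same ancestor relations. The PAG records the edge marks shared by all equivalent MAGs [Richardson and Spirtes, 2002; Zhang, 2008a].

Two nodes are *definite spouses* if the PAG joins them by $\leftrightarrow$. This means that no set separates them and that, in every equivalent diagram, neither is an ancestor of the other. A **district** is a connected component of the definite-spouse relation. Districts therefore depend only on the equivalence class.

**Models.** Each observed variable has a finite or countable state space. A structural causal model (SCM) on a diagram $G$ has finitely many independent latent variables with values in standard Borel spaces. Each latent variable is *read* by one node or by a set of pairwise siblings. Each node is a function of its parents and of the latent variables it reads. Every acyclic model with hidden variables has this form on its latent projection [Evans, 2016].

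The diagram $G$ *generates* $P$ if some SCM on $G$ has observed law $P$. The set of such laws is $\mathcal M(G)$. The law $P$ is *faithful* to $G$ if its conditional independences are exactly the separations of $G$. It is *positive* if every configuration has positive probability.

### 2.2 Adjustment Sets and Other Causal Claims

A *causal claim* is a statement about the observational and interventional laws of an SCM. Examples are that (1) holds for a given $\mathbf Z$, that $X$ has no effect on $Y$, or that an effect equals a given function of $P$. A claim is *valid in $G$* if it holds in every SCM on $G$ with a positive law. For (1), validity is decided by the adjustment criterion of Shpitser et al. [2010].

**Definition 1 (Certification).** A law $P$ *certifies* a claim if the claim is valid in every diagram that generates $P$ and to which $P$ is faithful.

Methods based on independences ask for validity in every diagram to which $P$ is faithful, whether or not that diagram can generate $P$.

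### 2.3 Problem Definition

We assume that the observed law $P$ is positive, and that it is generated by, and faithful to, an unknown diagram. No causal order is known, except in Theorem 4.

In statements about generic laws, all state spaces are $\mathbb N$. A property holds for *generic* $P$ in a set of laws if it holds on a relatively open dense subset in total variation.

**Task.** Determine the causal claims that $P$ certifies. In particular, decide whether it certifies an adjustment set for $(X,Y)$ or the absence of an effect.

## 3 Identification from the Full Distribution

We state the characterization first and then turn it into an algorithm. Proofs are in Appendix C.

### 3.1 Theoretical Results

**Definition 2 (Saturated diagram).** A diagram is *saturated* if adding any edge creates a directed cycle or destroys a separation.

Every diagram extends to an equivalent saturated one. An SCM on the smaller diagram is also an SCM on the larger. It therefore suffices to decide which saturated diagrams generate $P$.

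**Definition 3 (Pattern).** The *pattern* of a saturated diagram $G$ is

$$\Gamma(G)=\{(u,v):\ u,v\text{ lie in one district, and }G\text{ contains }u\to v\text{ or }u\leftrightarrow v\}.$$

The *pattern class* of $G$ consists of the saturated diagrams that are equivalent to $G$ and have the same pattern.

**Theorem 1 (Classification).** *Let $G$ and $H$ be equivalent saturated diagrams.*

*(a) If $\Gamma(G)=\Gamma(H)$, then $\mathcal M(G)=\mathcal M(H)$ for all state spaces.*

*(b) Suppose $\Gamma(G)\ne\Gamma(H)$ and the state spaces are $\mathbb N$. For each integer $k\ge1$ there is an explicit, finitely supported law $Q_k^{G,H}\in\mathcal M(G)$ such that no $P\in\mathcal M(H)$ satisfies*

$$P>\tfrac1k\,Q_k^{G,H}\quad\text{at every point of the support of }Q_k^{G,H}.\tag{2}$$

*A generic $P\in\mathcal M(G)$ satisfies (2) for some $k$. In particular, $\mathcal M(G)\cap\mathcal M(H)$ is nowhere dense in each of the two models.*

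The reason for (a) is that confounding between districts can be simulated by directed edges that are already present. The reason for (b) is that a definite spouse acts as a witness. If $v\to u$ is unconfounded, a common spouse obtains its information about the two mechanisms from independent sources, which limits how well it can track both.

Now fix an equivalence class. Let $\mathcal D$ be the set of positive laws on $\mathbb N^{\mathbf V}$ that are generated by, and faithful to, some diagram in it.

**Theorem 2 (What the distribution identifies).**

*(a) For every $P\in\mathcal D$, the saturated diagrams of the class that generate $P$ form a union of pattern classes. For generic $P\in\mathcal D$ they form exactly one pattern class $\mathcal K(P)$. Every pattern class arises in this way on a nonempty open subset of $\mathcal D$.*

*(b) Such a $P$ certifies a claim if and only if the claim is valid in every member of $\mathcal K(P)$. Moreover, the values of any causal quantity over all faithful SCMs with law $P$ are exactly its values over SCMs with law $P$ on members of $\mathcal K(P)$.*

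*(c) If the equivalence class has one pattern, every claim certified by any $P\in\mathcal D$ is valid throughout the class. If it has several patterns, this fails for generic $P\in\mathcal D$.*

Thus a generic distribution reveals the PAG and the pattern, and nothing else about the saturated diagram.

There is only one pattern if the PAG has no bidirected edge. The same holds if every edge inside a district is bidirected or visible, since visible edges are unconfounded [Zhang, 2008b]. For these PAGs, the known complete criteria cannot be improved by any use of the distribution.

**Example 1.** In Figure 1 the districts are $\{S\}$, $\{T\}$ and $\{D,X,Y,W\}$. Since $D\perp Y\mid\{S,X\}$, at most one of $D$ and $Y$ sends an arrowhead to $X$. There are two patterns. In one, $D\leftrightarrow X$ is present and $X\to Y$ is unconfounded. In the other, $Y\leftrightarrow X$ is present and $X\to D$ is unconfounded.

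For this configuration a simple inequality can be used in place of (2).

**Theorem 3 (Rule $\mathcal R3$).** *Suppose six of the observed variables have exactly the conditional independences of Figure 1. Let $W,D,X$ be bounded and real-valued, and let $0,1$ be two values of $S$. If*

$$\operatorname{Corr}(W,X\mid S=1)^2+\operatorname{Corr}\big(W,\ D-\mathbb E[D\mid X,S]\ \big|\ S=0\big)^2>1,\tag{3}$$

*then $P$ certifies $\{S\}$ as an adjustment set for $(X,Y)$.*

We next consider the setting of Entner et al. [2013] and Li et al. [2025]. Write $\mathbf V=\mathbf O\cup\{X,Y\}$. A *pretreatment diagram* is one in which $Y$ has no child and $X$ has no child other than $Y$. The rules of Entner et al., for $S\in\mathbf O$ and $\mathbf Z\subseteq\mathbf O\setminus\{S\}$, are:

- $\mathcal R1$. If $S\not\perp Y\mid\mathbf Z$ and $S\perp Y\mid\mathbf Z\cup\{X\}$, then $\mathbf Z$ is an adjustment set.
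- $\mathcal R2$. If $S\not\perp X\mid\mathbf Z$ and $S\perp Y\mid\mathbf Z$, then $X$ has no effect on $Y$. The same conclusion holds if some subset of $\mathbf O$ separates $X$ and $Y$.

**Theorem 4 (All or nothing for pretreatment covariates).** *Let $P$ be generated by, and faithful to, a pretreatment diagram. Suppose neither $\mathcal R1$ nor $\mathcal R2$ applies. Then for every probability kernel $\kappa$ there is an SCM with law $P$, on a pretreatment diagram to which $P$ is faithful, such that for all $x,y$*

$$P(y\mid do(x))=P(x,y)+(1-P(x))\,\kappa(y\mid x).\tag{4}$$

Every SCM satisfies $P(y\mid do(x))\ge P(x,y)$ [Manski, 1990]. So (4) describes all effects that are possible under no assumptions at all. When the rules fail, faithfulness does not narrow the bounds.

### 3.2 The Pattern Elimination Algorithm

**Algorithm 1 (Pattern Elimination).** The input is $P$ and a claim whose validity can be decided in a given diagram.

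1. Determine the conditional independences of $P$. List the saturated diagrams with exactly these separations.
2. For $k=1,2,\dots$:
   - If the claim is valid in every remaining diagram, return *certified*.
   - Otherwise, if only one pattern class remains, return *not certified*.
   - For every ordered pair $G,H$ in the original list with different patterns, discard the pattern class of $H$ if (2) holds.

**Theorem 5 (Soundness and completeness).** *Assume oracles for conditional independence and for the inequalities (2). Every answer of Algorithm 1 is correct. For generic $P\in\mathcal D$, the algorithm terminates on every such claim.*

**Complexity.** Step 1 enumerates diagrams, and the number of rounds depends on $P$. We make no claim of efficiency. Rule $\mathcal R3$, by contrast, uses six variables however large the system is.

## 4 A Binary Example

The graphs of Figure 1 are equivalent by the criterion of Spirtes and Richardson [1996]. They have the same adjacencies and unshielded colliders. No path is discriminating for the same node in both, because their common directed edges all leave $S$ or $T$, which are never colliders.

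Replace each bidirected edge of $G_0$ by a binary latent variable, and let $U$ be the one for $W\leftrightarrow D$. Take $S,T,U,Y$ to be independent fair bits, and set

$$D=W=U,\qquad X=S\cdot D.$$

Both correlations in (3) equal $1$. If $W$ is instead an independently corrupted copy of $U$ with error rate $\epsilon$, the left side of (3) is $2(1-2\epsilon)^2$. This exceeds $1$ for every $\epsilon\le0.14$.

The left side of (3) is continuous in the conditional probability tables at these points. So (3) holds on a nonempty open set of parameters of this binary Bayesian network. Almost all parameters give a positive law that is faithful to the whole network, latent variables included [Meek, 1995].

On a set of positive Lebesgue measure, therefore, the effect is identified by adjusting for $S$, although the PAG does not determine whether $X$ causes $Y$ or $Y$ causes $X$. Rule $\mathcal R1$ would give the same answer if $D$ were known to precede treatment. Inequality (3) replaces that knowledge by a testable condition.

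## 5 Limitations and Future Work

Genericity here is topological and uses unbounded state spaces. The inequalities (2) may involve rare events, so they give no useful sample-size guarantee. We do not prove that almost every law on a fixed finite state space determines its pattern. An analogue of Theorem 1(b) for laws with densities remains open.

The laws of a sparse diagram may be compatible with several patterns, and then Algorithm 1 need not terminate. Remark 1 in Appendix C shows that the method still gives information for every MAG with a directed edge inside a district.

Faithfulness is required only among the observed variables, as FCI requires. The alternative models that we construct may have deterministic relations involving latent variables. We do not treat selection bias or feedback.

## 6 Conclusion

Under the Markov and faithfulness assumptions, a generic observational distribution determines more than its PAG whenever the equivalence class has several patterns. The extra information is exactly the set of arrowheads inside districts, and it can identify an otherwise unidentified effect. With pretreatment covariates, the existing rules already extract everything the data contain about the total effect.

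## References

- Ansanelli, M. M., Wolfe, E., Spekkens, R. W. (2025). The observational partial order of causal structures with latent variables. arXiv:2502.07891.
- Bell, J. S. (1964). On the Einstein Podolsky Rosen paradox. *Physics* 1.
- Bellot, A. (2024). Towards bounding causal effects under Markov equivalence. *UAI*.
- Boeken, P., Forré, P., Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv preprint.
- Chernov, A., Muchnik, A., Romashchenko, A., Shen, A., Vereshchagin, N. (2002). Upper semi-lattice of binary strings with the relation "x is simple conditional to y". *Theoretical Computer Science* 271.
- Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.
- Entner, D., Hoyer, P., Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.
- Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43.
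- Evans, R. J. (2023). Latent-free equivalent mDAGs. arXiv:2209.06534.
- Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. *New Journal of Physics* 14.
- Geiger, D., Pearl, J. (1990). On the logic of causal models. *Uncertainty in Artificial Intelligence 4*.
- Jaber, A., Zhang, J., Bareinboim, E. (2019). Causal identification under Markov equivalence: completeness results. *ICML*.
- Kela, A., von Prillwitz, K., Åberg, J., Chaves, R., Gross, D. (2020). Semidefinite tests for latent causal structures. *IEEE Transactions on Information Theory* 66.
- Li, Z., Guo, X., Xie, F., Zeng, Y., Zhang, H., Geng, Z. (2025). Local learning for covariate selection in nonparametric causal effect estimation with latent variables. *NeurIPS*. arXiv:2411.16315.
- Liu, Z., Li, Z., Xie, F., Zeng, Y., Zhang, H., Zhang, K. (2026). Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548.
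- Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI*.
- Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.
- Perković, E., Textor, J., Kalisch, M., Maathuis, M. H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR* 18.
- Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30.
- Richardson, T., Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
- Shpitser, I., VanderWeele, T., Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. *UAI*.
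- Spirtes, P., Richardson, T. (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*.
- Wolfe, E., Spekkens, R. W., Fritz, T. (2019). The inflation technique for causal inference with latent variables. *Journal of Causal Inference* 7.
- Zhang, J. (2008a). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
- Zhang, J. (2008b). Causal reasoning with ancestral graphs. *JMLR* 9.
- Zhang, J., Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.

## Appendix A Related Work

**Inequality constraints.** It is well known that latent variables induce inequalities, and that these can distinguish particular Markov equivalent graphs [Bell, 1964; Pearl, 1995; Fritz, 2012; Wolfe et al., 2019]. Certifying an effect requires more: every faithful diagram in which the claim fails must be excluded at once.

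The closest result is that of Evans [2023], who shows that a bidirected edge in the PAG forces a nontrivial inequality. He describes equivalence of general latent-variable models as an important open problem. Ansanelli et al. [2025] classify the models on three observed variables and obtain a partial classification on four. Theorem 1 treats any number of variables, for the saturated diagrams that govern identification under faithfulness.

**Partial identification.** Bellot [2024] derives bounds on effects from a PAG. Theorem 4 gives the exact identified set in the pretreatment setting. Theorem 2(b) reduces the generic problem to problems with a known diagram.

**Borrowed ideas.**

- The resampling step in Lemma 6 is the idea behind the face-splitting rule of Evans [2016].
- Lemmas 3–5 are related to the transformations of Zhang and Spirtes [2005], and the graph in the proof of Theorem 4 to the analysis of invisible edges by Zhang [2008b].
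- Lemma 1 is a version of the parity construction of Geiger and Pearl [1990].
- Genericity in total variation and mixing of mechanisms follow Boeken et al. [2024].
- The point–line construction in Lemma 9 comes from work on non-extractable mutual information [Chernov et al., 2002].
- Inequality (3) resembles the covariance tests of Kela et al. [2020], applied across two strata.

## Appendix B More Details of Notations and Standard Facts

Write $V_A$ for the values of the nodes in $A$. For an ancestral set $A$ and $x\in A$, let $K_A(x)$ consist of the bidirected component of $x$ in the induced subgraph $G[A]$, together with the parents of that component.

The *augmented graph* $G^A$ is the undirected graph on $A$ that joins two nodes when they lie in a common set $K_A(x)$. Equivalently, it joins them when $G[A]$ has a collider path between them, a single edge included. If $x$ has no child in $A$, then $x$ and its neighbours in $G^A$ form exactly the clique $K_A(x)$.

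**(F1)** [Richardson, 2003]. Sets $B$ and $C$ are separated by $Z$ if and only if every path between them in $G^{\mathrm{An}(B\cup C\cup Z)}$ meets $Z$. In particular, if $x\perp y\mid Z$ but $x\not\perp y\mid Z\cup\{v\}$, then $v\notin\mathrm{An}(\{x,y\}\cup Z)$. Separation also satisfies contraction and weak union.

**(F2)** Let $U$ collect the latent variables read by the bidirected component of $x$ in $G[A]$. Given $V_{K_A(x)}$, the vector $U$ is independent of $V_A$ and all other latent variables jointly. This is d-separation in the DAG on $A$ and the latent variables, where $K_A(x)$ contains the Markov blanket of $U$.

**(F3)** [Chickering, 1995]. An edge $x\to y$ is *covered* if $\mathrm{Pa}(y)=\mathrm{Pa}(x)\cup\{x\}$. Suppose two DAGs have the same skeleton and unshielded colliders. Then one can be turned into the other by reversing each differently oriented edge once, each edge being covered when it is reversed.

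We identify finite sets of values with subsets of $\mathbb N$, and extend structural equations arbitrarily to unused inputs.

**Lemma 1 (Parity).** *Suppose $x\not\perp y\mid Z$ in $G$, and let $m\ge2$. There is a finite-valued SCM on $G$ with a uniform variable $\sigma\in\mathbb Z_m$ that is a function of $V_x$, is a function of $(V_y,V_Z)$, and is independent of $V_Z$.*

*Proof.* Extend an open path from each collider down to $Z$ and back. This gives a walk from $x$ to $y$ whose colliders lie in $Z$ and whose other nodes do not. Cut the walk at its colliders into $r$ segments. Each segment consists of two possibly empty directed walks, leaving a common node or the two ends of a bidirected edge.

Generate an independent uniform $\xi_i\in\mathbb Z_m$ at this node or edge of segment $i$, and pass it along both directed walks. Each node outputs one coordinate for each of its occurrences. A non-collider occurrence in segment $i$ outputs $\xi_i$. The collider between segments $i$ and $i+1$ outputs $\xi_i-\xi_{i+1}$.

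Then $\sigma=\xi_1$ is independent of these differences, and equals their sum plus $\xi_r$. ∎

In this model $V_x$ and $V_y$ are dependent given $V_Z$. Hence diagrams that generate the same laws on $\mathbb N^{\mathbf V}$ are equivalent.

**Lemma 2 (Mixing).** *Given $P_0,P_1\in\mathcal M(G)$ and $\eta\in[0,1]$, there is $P_\eta\in\mathcal M(G)$ with*

$$P_\eta\ge(1-\eta)^nP_0+\eta^nP_1.$$

*With state spaces $\mathbb N$, the faithful laws are open and dense in $\mathcal M(G)$, and the positive laws are dense.*

*Proof.* Take the latent variables of both SCMs independently. Let each node use its second equation with probability $\eta$, by a private coin. This gives the inequality, and so $P_\eta\to P_0$ as $\eta\to0$. The probability of any event is a polynomial in $\eta$.

A conditional dependence says that $P(x,y,z)P(z)-P(x,z)P(y,z)\ne0$ for some values, which is an open condition. Take $P_1$ from Lemma 1. The corresponding polynomial in $\eta$ is nonzero at $1$, and hence at arbitrarily small $\eta$. There are finitely many required dependences, so the faithful laws are open and dense. For positivity, take $P_1$ to be a positive product law. ∎

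## Appendix C Proofs

### C.1 Structure of Saturated Diagrams

**Lemma 3.** *Let $G$ be saturated.*

*(a) If $y\leftrightarrow z$ and $y\in\mathrm{An}(z)$, then $y\to z$. Moreover, every parent of $y$ is a parent of $z$, and every sibling of $y$ other than $z$ is a sibling of $z$.*

*(b) Nonadjacent nodes $x,y$ are separated by $\mathrm{An}(\{x,y\})\setminus\{x,y\}$.*

*Proof.* Call an edge harmless if adding it changes neither the ancestor relation nor any set $K_A(\cdot)$. By (F1), a saturated diagram contains every harmless edge.

(a) Every ancestral set that contains $z$ contains $y$, in the same bidirected component. So the listed edges are harmless.

(b) Otherwise a collider path inside $\mathrm{An}(\{x,y\})$ joins $x$ and $y$. If all its edges are bidirected, then $x\leftrightarrow y$ is harmless.

If not, we may assume that the path begins $x\to c$. Then $c\notin\mathrm{An}(x)$, so $c$ and $x$ are ancestors of $y$. By acyclicity and the symmetric argument, the path cannot end with an edge directed out of $y$. It is therefore $x\to c\leftrightarrow\cdots\leftrightarrow y$ and lies in $\mathrm{An}(y)$. Thus $x\to y$ is harmless. Both cases contradict nonadjacency. ∎

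**Lemma 4.** *Let $H$ be saturated, and suppose $v\leftrightarrow e$ is the only edge between $v$ and $e$. There is an $H$-ancestral set $A$ with $e\in A$ and $v\notin A$ such that:*

*(a) in no diagram equivalent to $H$ is $v$ an ancestor of a node in $A$;*

*(b) some $s\in A\setminus K_A(e)$ satisfies $s\not\perp v\mid A\setminus\{s\}$.*

*Proof.* By Lemma 3(a), neither $v$ nor $e$ is an ancestor of the other. Adding $v\to e$ thus gives a diagram $H'$, which loses some separation $x\perp y\mid Z$. Put $A=\mathrm{An}_H(\{x,y\}\cup Z)$.

On every $H'$-ancestral set, the augmented graphs of $H$ and $H'$ agree, because $v\leftrightarrow e$ is already present. So $A$ is not $H'$-ancestral, which means that $e\in A$ and $v\notin A$. Furthermore,

$$B:=\mathrm{An}_{H'}(\{x,y\}\cup Z)=A\cup\mathrm{An}_H(v).$$

Hence $H^B$ has a path from $x$ to $y$ that avoids $Z$, while $H^A$ has none.

The node $v$ has no child in $H[B]$, so its neighbours in $H^B$ form a clique. We may therefore choose the path to avoid $v$. Among the nodes of $A$ on this path, two successive ones $s,s'$ are nonadjacent in $H^A$. With $C=A\setminus\{s,s'\}$, (F1) gives

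$$s\perp s'\mid C,\qquad s\not\perp s'\mid C\cup\{v\}.$$

These statements hold in every equivalent diagram, so (F1) proves (a).

Since $K_A(e)$ is a clique of $H^A$, we may assume $s\notin K_A(e)$. If $s\perp v\mid C\cup\{s'\}$, contraction and weak union would give $s\perp s'\mid C\cup\{v\}$. This proves (b). ∎

By Lemma 3(b), equivalent saturated diagrams have the same adjacencies, namely the inseparable pairs. By Lemma 4(a), applied in both directions, **a pair is joined by a bidirected edge alone exactly when its nodes are definite spouses**. Every other adjacent pair carries a directed edge, possibly together with a bidirected one.

**Lemma 5.** *Let $G,H$ be equivalent and saturated.*

*(a) Their directed parts have the same skeleton and unshielded colliders.*

*(b) If $u\to v$ in $G$ and $v\to u$ in $H$, then $u$ and $v$ have the same definite spouses.*

*Proof.* (a) The skeletons agree by the preceding paragraph. Let $x\to z\leftarrow y$ in $G$, with no directed edge between $x$ and $y$. Suppose that $z\to x$ in $H$.

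If $x,y$ are nonadjacent, Lemma 3(b) in $H$ gives a separator that contains $z$. This contradicts the collider in $G$.

Otherwise $x,y$ are definite spouses. Apply Lemma 4 in $H$ with $(v,e)=(y,x)$. The set $A$ contains $z$, so the edge $y\to z$ in $G$ contradicts Lemma 4(a).

(b) Let $e$ be a definite spouse of $v$. If $e,u$ were nonadjacent, Lemma 3(b) in $H$ would give a separator containing $v$. This contradicts $u\to v\leftrightarrow e$ in $G$.

Suppose a directed edge joins $e$ and $u$. Neither of $e,v$ may be an ancestor of the other, so this edge is $u\to e$ in $G$ and $e\to u$ in $H$. Then $v\to u\leftarrow e$ is an unshielded collider in the directed part of $H$ but not of $G$, contrary to (a).

So $e$ is a definite spouse of $u$. The converse follows by exchanging the two diagrams. ∎

Thus an edge that is oriented differently in $G$ and $H$ either lies inside a district or joins two singleton districts.

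### C.2 Proof of Theorem 1(a)

Write $M^\circ$ for the diagram $M$ with all bidirected edges between different districts deleted.

**Lemma 6.** *Let $G$ be saturated, and obtain $M$ by adding any set of bidirected edges inside the districts of $G$. Then $\mathcal M(M)=\mathcal M(M^\circ)$, where districts always refer to $G$.*

*Proof.* A bidirected edge between districts is accompanied by a directed edge. For a district $\Delta$, let $N(\Delta)$ be the set of $b\notin\Delta$ such that $a\to b$ and $a\leftrightarrow b$ for some $a\in\Delta$.

Take such $a,b$, and a definite spouse $a'$ of $a$. Lemma 3(a) gives $a'\leftrightarrow b$. These two nodes lie in different districts, so a directed edge also joins them. It cannot be $b\to a'$, since $a$ is not an ancestor of $a'$.

By induction along definite spouses, every node of $\Delta$ is both a parent and a sibling of $b$. Lemma 3(a) now gives two facts:

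- every node of $\Delta\cup\mathrm{Pa}(\Delta)$ is a parent of every node of $N(\Delta)$;
- the nodes of $N(\Delta)$ are pairwise siblings.

Fix a topological order, and sort the districts by their last nodes. The nodes of $N(\Delta)$ then lie in districts later than $\Delta$. We remove the bidirected edges leaving each district in turn. When $\Delta$ is reached, its remaining outside siblings lie in $N(\Delta)$, and all edges within $N(\Delta)$ are still present.

Take an SCM on the current diagram. Let $A$ be the complement of $N(\Delta)$ and its descendants. This set is ancestral, and $\Delta$ is a bidirected component of it. Let $U$ collect the latent variables read by $\Delta$.

Introduce a fresh uniform latent variable read by $N(\Delta)$. These nodes use it to draw a common value $\widetilde U$ from the conditional law of $U$ given $V_{\Delta\cup\mathrm{Pa}(\Delta)}$. They then use $\widetilde U$ in place of $U$.

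By (F2), replacing $U$ by $\widetilde U$ preserves its joint law with $V_A$ and the other original latent variables. The nodes outside $A$ are functions of these quantities. So the observed law is unchanged, and no latent variable now crosses the boundary of $\Delta$.

This proves $\mathcal M(M)\subseteq\mathcal M(M^\circ)$. The reverse inclusion is immediate. ∎

**Lemma 7.** *If $G,H$ are equivalent and saturated and $\Gamma(G)\subseteq\Gamma(H)$, then $\Gamma(G)=\Gamma(H)$ and $\mathcal M(G)=\mathcal M(H)$.*

*Proof.* Every bidirected edge of $G$ inside a district belongs to $H$, because both of its arrowheads do. Let $M$ be $G$ together with all bidirected edges of $H$ inside districts. We first show that $M=G$.

The diagrams $M^\circ$ and $G$ have the same ancestral sets. Consider a collider path from $x$ to $y$ in $M^\circ$, inside an ancestral set $A$. If the path is a single edge, then $x,y$ are adjacent in $G$. Otherwise its interior lies in one district, and there are two cases.

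- The district is a singleton. Then the path consists of two directed edges of $G$.
- The district is larger. Then $H$ has every arrowhead at the interior nodes of the path. For edges inside the district, this follows from the hypothesis and the definition of $M$. For directed edges entering the district, it follows from Lemma 5(b). So the same sequence of nodes gives a collider path in $H$.

In every case $x\not\perp y\mid A\setminus\{x,y\}$ in the equivalence class, so $x,y$ are adjacent in $G^A$. By (F1), $M^\circ$ has every separation of $G$. So does $M$, by Lemmas 6 and 1. Since $G$ is saturated, $M=G$.

Thus $G^\circ$ and $H^\circ$ have the same bidirected edges. Every other adjacent pair inside a district contributes exactly one element to each pattern. Hence $\Gamma(G)=\Gamma(H)$.

By Lemma 5(a) and (F3), reversals of covered edges turn $G^\circ$ into $H^\circ$. It remains to check that each reversal $x\to y$ preserves the generated laws.

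If $x,y$ are singleton districts, they have no siblings in $G^\circ$. They have the same other parents, so Bayes' rule refactorizes their joint conditional law in the opposite order.

Otherwise they lie in one district. The common pattern contains both $(x,y)$ and $(y,x)$, so $x\leftrightarrow y$. Lemma 3(a), applied in $G$ and in $H$, shows that they have the same other siblings in $G^\circ$. Any latent variable read by one can therefore be read by both. They also have the same other parents, so each can compute both values. The directed edge is then unnecessary in either orientation.

Hence $\mathcal M(G^\circ)=\mathcal M(H^\circ)$, and Lemma 6 completes the proof. ∎

This proves Theorem 1(a). It also shows that distinct patterns are never nested.

### C.3 Proof of Theorem 1(b)

**Lemma 8.** *Let $G,H$ be equivalent and saturated, with different patterns. There are nodes $u,v,e$ such that:*

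- *$G$ contains $u\to v$ or $u\leftrightarrow v$;*
- *$v\to u$ is the only edge between $u$ and $v$ in $H$;*
- *$e$ is a definite spouse of both $u$ and $v$.*

*Proof.* By Lemma 7 there is a pair $(u,v)\in\Gamma(G)\setminus\Gamma(H)$. Any such pair has the first two properties. Choose one that minimizes the distance from $v$ to $u$ in the definite-spouse graph. Let $e$ follow $v$ on a shortest path to $u$. The nodes $u,v$ are not definite spouses, so $e\ne u$.

If $u\to v$ in $G$, Lemma 5(b) finishes the proof. Otherwise $G$ contains both $v\to u$ and $v\leftrightarrow u$, and Lemma 3(a) gives $e\leftrightarrow u$ in $G$.

Suppose $e,u$ are not definite spouses. Then $H$ has a directed edge between them. It is $e\to u$, since $v$ is not an ancestor of $e$. If $H$ also contained $e\leftrightarrow u$, Lemma 3(a) would give $v\leftrightarrow u$ in $H$. So $(u,e)\in\Gamma(G)\setminus\Gamma(H)$, contrary to minimality. ∎

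The next lemma is the main step. It separates the two models by an arbitrarily large factor, which is what gives density.

**Lemma 9.** *In the situation of Lemma 8, for every $k\ge1$ there is a finitely supported $Q\in\mathcal M(G)$ such that no $P\in\mathcal M(H)$ satisfies $P\ge Q/k$.*

*Proof.*

**Construction.** Apply Lemma 4 in $H$ to $v\leftrightarrow e$, obtaining $A$ and $s$. Put $Z=A\setminus\{s\}$, so that $e\in K_A(e)\subseteq Z$. Neither $v$ nor its child $u$ belongs to $A$. The connection $v\not\perp s\mid Z$ also holds in $G$.

Let $m=8k$, and apply Lemma 1 in $G$. Denote the outputs of that SCM by $t=(t_x)_{x\in\mathbf V}$, and let $\tau$ be the number of possible values of $t$. The variable $\sigma=\sigma(t)$ is uniform on $\{0,\dots,m-1\}$. It is a function of $t_v$, is a function of $t_A$, and is independent of $t_Z$.

Put $\gamma=1/(16k\tau)$, and choose a prime $q>m$ with

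$$m(\tau/\gamma)^{3/2}(k/q)^{1/2}<\tfrac18.\tag{5}$$

Independently of $t$, draw $\ell$ uniformly from the $q^2$ affine functions $\mathbb F_q\to\mathbb F_q$, which we call lines. Let $Q$ be the law of

$$V_u=(t_u,\ell),\qquad V_e=(t_e,\ell),\qquad V_v=(t_v,\ell(\sigma)),\qquad V_x=t_x\ \text{ otherwise}.$$

This law is generated by $G$. If $u\to v$, then $u,e$ read $\ell$ and $v$ receives it from $u$. If $u\leftrightarrow v$, all three nodes read it.

**Change of measure.** Suppose an SCM on $H$ has law $P\ge Q/k$. Let $\mathbb P$ be the law of its latent variables. Define $\mathbb Q$ by the density $Q(V_{\mathbf V})/P(V_{\mathbf V})$ with respect to $\mathbb P$. Then $\mathbb Q\le k\mathbb P$, and the observed variables have law $Q$ under $\mathbb Q$.

Divide the latent variables into three groups, which are independent under $\mathbb P$:

- $\alpha$, those read by both $e$ and $v$;
- $\beta$, the others read by $e$;
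- $\rho$, all the rest.

The node $v$ reads nothing in $\beta$. The node $u$ reads nothing in $\alpha$, since it is not a sibling of $v$ in $H$. The only directed edge among $u,v,e$ in $H$ is $v\to u$. So the structural equations give fixed functions $f,g,h$ such that, $\mathbb Q$-almost surely,

$$\ell=f(t,\alpha,\beta),\qquad \ell(\sigma)=g(t,\alpha,\rho),\qquad \ell=h(t,\ell(\sigma),\beta,\rho).\tag{6}$$

We extend these functions so that $g$ always takes values in $\mathbb F_q$, and $f,h$ in the set of lines.

**Two short lists.** Let $\mathbb P_\rho$ denote probability over $\rho$ alone, and let $t'$ range over the $\tau$ values of $t$. Define

$$Y_\alpha=\{y\in\mathbb F_q:\ \mathbb P_\rho[g(t',\alpha,\rho)=y]>\gamma\text{ for some }t'\},$$

$$L_\beta=\{\ell':\ \mathbb P_\rho[h(t',\ell'(\sigma(t')),\beta,\rho)=\ell']>\gamma\text{ for some }t'\}.$$

Clearly $|Y_\alpha|\le\tau/\gamma$. For fixed $t',\beta,\rho$, the function $h$ takes at most $q$ values, so at most $q$ lines satisfy the equation defining $L_\beta$. Hence $|L_\beta|\le\tau q/\gamma$.

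Once $\alpha,\beta,t'$ are fixed, so is the line $\ell'=f(t',\alpha,\beta)$. If $\ell'(\sigma(t'))\notin Y_\alpha$, the second equation in (6) holds for $(t',\ell')$ with $\mathbb P_\rho$-probability at most $\gamma$. If $\ell'\notin L_\beta$, the same is true of the third equation. A union bound over $t'$ gives

$$\mathbb Q\big[\ell(\sigma)\notin Y_\alpha\text{ or }\ell\notin L_\beta\big]\le2k\tau\gamma=\tfrac18.\tag{7}$$

Let $N_\alpha$ be the set of lines that take values in $Y_\alpha$ at two distinct points of $\{0,\dots,m-1\}$. Two points determine a line, so $|N_\alpha|\le(m\tau/\gamma)^2$.

Put $a_{\ell'}=\mathbb P[\ell'\in N_\alpha]$ and $b_{\ell'}=\mathbb P[\ell'\in L_\beta]$. The line $\ell$ is uniform under $\mathbb Q$, and $\alpha,\beta$ are independent under $\mathbb P$. Therefore

$$\begin{aligned}
\mathbb Q[\ell\in N_\alpha\cap L_\beta]
&\le\sum_{\ell'}\min\{q^{-2},\,k\,a_{\ell'}b_{\ell'}\}
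\le\frac{\sqrt k}{q}\sum_{\ell'}\sqrt{a_{\ell'}b_{\ell'}}\\
&\le\frac{\sqrt k}{q}\cdot\frac{m\tau}{\gamma}\sqrt{\frac{\tau q}{\gamma}}<\frac18.
\end{aligned}\tag{8}$$

The last line uses the Cauchy–Schwarz inequality and (5).

By (7) and (8), with $\mathbb Q$-probability greater than $3/4$, $\sigma$ is the unique $i\in\{0,\dots,m-1\}$ with $\ell(i)\in Y_\alpha$. Since $\ell$ is part of $V_e$, there is a function $\varphi$ with

$$\mathbb Q[\sigma=\varphi(\alpha,V_e)]>\tfrac34.\tag{9}$$

**Contradiction.** On the support of $Q$, $\sigma$ is a function of $V_A$. Extend this function arbitrarily, with values in $\{0,\dots,m-1\}$. Since $K_A(e)\subseteq Z$, (F2) shows that $\sigma$ and $\alpha$ are independent given $V_Z$ under $\mathbb P$.

Call $i$ *light* if $\mathbb P[\sigma=i\mid V_Z]\le2/m$. For each value of $V_Z$, at least half of the $i$ are light. Under $\mathbb Q$, $\sigma$ is uniform and independent of $V_Z=(t_Z,\ell)$. So $\sigma$ is light with $\mathbb Q$-probability at least $1/2$. By (9), the event

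$$F=\{\sigma=\varphi(\alpha,V_e)\text{ and }\sigma\text{ is light}\}$$

has $\mathbb Q(F)>1/4$.

On the other hand, $e\in Z$, so the conditional independence gives $\mathbb P(F)\le2/m$. Then $\mathbb Q(F)\le2k/m=1/4$, a contradiction. ∎

*Proof of Theorem 1(b).* Let $Q_k^{G,H}$ be the law from Lemma 9. Let $\mathcal O_{G,H}$ be the set of laws that satisfy (2) for some $k$. It is open, because each support is finite. It is disjoint from $\mathcal M(H)$ by Lemma 9.

Given $P_0\in\mathcal M(G)$ and $0<\eta<1$, choose $k>\eta^{-n}$. Apply Lemma 2 with $P_1=Q_k^{G,H}$. The resulting law lies in $\mathcal M(G)$, satisfies (2), and is within total variation distance $n\eta$ of $P_0$. So $\mathcal O_{G,H}$ is dense in $\mathcal M(G)$. The same argument applies with $G$ and $H$ exchanged. ∎

**Remark 1.** Lemma 9 does not need $G$ to be saturated. It uses only that $G$ is equivalent to $H$, contains $u\leftrightarrow e$, and contains either $u\to v$ or $u\leftrightarrow v\leftrightarrow e$.

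Let $G$ be any MAG with an edge $u\to v$ inside a district. Suppose an equivalent saturated $H$ has no arrowhead from $u$ into $v$. Lemma 5(b), applied to a saturation of $G$, supplies a common definite spouse $e$, and $G$ contains $u\leftrightarrow e$. So a generic law of this MAG excludes every such $H$.

### C.4 Proofs of Theorems 2 and 5

*Proof of Theorem 2.* (a) The first assertion is Theorem 1(a). For saturated $G$, let $\mathcal O_G$ be the intersection of the sets $\mathcal O_{G,H}$ over all equivalent saturated $H$ with a different pattern. If there is no such $H$, take the whole space.

This finite intersection is open and is dense in $\mathcal M(G)$. By Lemma 2, the positive faithful laws in $\mathcal O_G\cap\mathcal M(G)$ are also dense in $\mathcal M(G)$. Every law in $\mathcal D$ is generated by a saturated diagram of the class. Hence $\mathcal D\cap\bigcup_G\mathcal O_G$ is open and dense in $\mathcal D$.

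Each set $\mathcal D\cap\mathcal O_G$ is nonempty. Its members are generated by no other pattern class, and so they are generated by the pattern class of $G$.

(b) Every faithful diagram that generates $P$ extends to a member of $\mathcal K(P)$, and its SCMs are SCMs on that member. Conversely, every member of $\mathcal K(P)$ generates $P$, and $P$ is faithful to it. Both assertions follow.

(c) If there is one pattern, every saturated diagram of the class generates every $P\in\mathcal D$. A certified claim is then valid in all of these diagrams and in their subgraphs.

Suppose there are several patterns. Take a generic $P$, a diagram $H\in\mathcal K(P)$, and a saturated $G$ with another pattern. By Lemma 7, choose $(u,v)\in\Gamma(G)\setminus\Gamma(H)$. With $R=\mathbf V\setminus\{u,v\}$, consider the claim

$$P(V_u\mid do(V_v,V_R))=P(V_u\mid V_v,do(V_R)).$$

In every member of $\mathcal K(P)$, the only edge between $u$ and $v$ is $v\to u$. So the claim is valid there, and $P$ certifies it.

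In $G$, we can make $u$ a fair bit and $v$ equal to it, using $u\to v$ or $u\leftrightarrow v$. The claim fails in this SCM. It still fails after a sufficiently small mixture with a positive product model, as in Lemma 2. So it is not valid throughout the equivalence class. ∎

*Proof of Theorem 5.* By Theorem 1, a discarded pattern class does not generate $P$. So the answer *certified* is correct. If only one class remains, it must generate $P$, and then every member of it does. So the answer *not certified* is correct.

A generic $P$ lies in some $\mathcal O_G$. Every other pattern class is then discarded after finitely many rounds. ∎

### C.5 Proof of Theorem 3

Latent projection preserves separations and the effects of interventions on the retained variables. We may therefore assume that only the six variables are observed. Let $H$ be a saturated diagram that is equivalent to $G_0$ and generates $P$.

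We have $S\perp W$, and conditioning on any one of $D,X,Y$ destroys this separation. Conditioning on $W$ destroys both $T\perp S$ and $D\perp Y\mid\{S,X\}$. By (F1), in every equivalent diagram:

- none of $D,X,Y$ is an ancestor of $S$ or $W$;
- $W$ is not an ancestor of any other node.

Thus $W$ is a definite spouse of $D$, $X$ and $Y$. The remaining adjacent pairs carry directed edges in $G_0$, so they are not definite spouses. It follows that $H$ contains $T\to W$ and the edges from $S$ to $D,X,Y$, and that $\{S\}$ and $\{T\}$ are districts.

Suppose $X\to D$ is the only edge between $X$ and $D$. By Lemma 6, take an SCM on $H^\circ$ with law $P$. In this model $S$ has no parents or siblings, and $W$ is not its descendant. Let $X_s,D_s$ be the values of $X,D$ when $S$ is set to $s$. Then $(W,X_s,D_s)$ has the law of $(W,X,D)$ given $S=s$.

The only sibling of $D$ is $W$, and neither of these nodes is an ancestor of $X$. So the latent variables read by $D$ are independent of $(X_0,X_1)$. The parents of $D$ are $S$ and $X$, and hence

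$$\mathbb E[D_0\mid X_0,X_1]=\mathbb E[D_0\mid X_0].$$

Therefore $X_1-\mathbb EX_1$ and $D_0-\mathbb E[D_0\mid X_0]$ are orthogonal. By Bessel's inequality, their squared correlations with $W$ sum to at most $1$. This contradicts (3).

So $H$ has an edge from $D$ with an arrowhead at $X$. Suppose a back-door path from $X$ to $Y$ is open given $S$. If it contains $D$, its part from $D$ to $Y$ is open given $\{S,X\}$. If it does not, prefixing the edge from $D$ gives a path that is open given $\{S,X\}$. Both cases contradict $D\perp Y\mid\{S,X\}$.

Finally, $S$ is not a descendant of $X$. So $\{S\}$ satisfies the back-door criterion [Pearl, 2009] in $H$, and (1) is valid in $H$ and all its subgraphs. ∎

### C.6 Proof of Theorem 4

Let $G$ be the given diagram. The failure of the two rules means that no set separates $X$ and $Y$. It also means that, for all $S\in\mathbf O$ and $Z\subseteq\mathbf O\setminus\{S\}$,

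$$S\perp Y\mid Z\ \text{ or }\ S\perp Y\mid Z\cup\{X\}\quad\Longrightarrow\quad S\perp\{X,Y\}\mid Z.\tag{10}$$

Form $G'$ by adding the edges $X\to Y$ and $X\leftrightarrow Y$, an edge $w\to Y$ for each parent $w$ of $X$, and an edge $w\leftrightarrow Y$ for each other sibling $w$ of $X$. This is a pretreatment diagram.

**The diagrams $G$ and $G'$ are equivalent.** Let $a\perp b\mid Z$ in $G$, and put $A=\mathrm{An}_G(\{a,b\}\cup Z)$. If $Y\notin A$, the separation is unaffected by the new edges.

Otherwise the corresponding ancestral set in $G'$ is $B=A\cup\mathrm{An}_G(X)$. Let $K=K_A(Y)$, computed in $G$. It consists of $Y$ and its neighbours in $G^A$, and it contains $X$ if $X\in A$.

Take $S\in A\setminus K$. Then $S\perp Y\mid A\setminus\{S,Y\}$, so (10) gives

$$S\perp\{X,Y\}\mid A\setminus\{S,X,Y\}.$$

Put $R=(B\setminus A)\cup\{X,Y\}$. Every node of $R\setminus\{Y\}$ has a directed path to $X$ inside $R$. By (F1), no collider path in $G[B]$ leads from $S$ to $R$.

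The same holds in $G'[B]$. Indeed, stop such a path at its first node in $R$. Only its last edge can be new, and a new edge into $Y$ can be replaced by the corresponding edge into $X$.

So every neighbour of $S$ in $(G')^B$ is a neighbour of $S$ in $G^A$. Now take a path from $a$ to $b$ in $(G')^B$ that avoids $Z$. Its first and last nodes outside $A\setminus K$, if any, lie in $K$. Since $K$ is a clique, we can shortcut between them. This gives a path in $G^A$ that avoids $Z$, a contradiction. Hence $P$ is faithful to $G'$.

**The model.** Start with an SCM on $G$ with law $P$. In $G'$, the node $Y$ may read every input of $X$. It can therefore compute the value $X^*$ prescribed by the equation for $X$. If $X=X^*$, let $Y$ use its original equation. Otherwise let it draw from $\kappa(\cdot\mid X)$, using a fresh private latent variable.

Without intervention, $X=X^*$ always, so the observed law is $P$. Under $do(x)$ the covariates are unchanged, and $X^*$ is the value that $X$ would have taken. On the event $X^*=x$, the outcome equals its observational value. On the complement, it has law $\kappa(\cdot\mid x)$. This is (4). ∎
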